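# Maximin Power of Robust Tests in General Partially Linear Models with Only Two Moments Specified

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general partially linear model (GPLM) specifies only the conditional mean and variance of the response, yet its robust-Bregman divergence (BD) analysis uses a bias correction that depends on the whole conditional law. We ask how powerful a test of a linear hypothesis can be if it must keep its level under every null law of the GPLM and a known fraction $\epsilon$ of gross errors. We assume bounded covariates, a bounded parameter set with a Lipschitz nonparametric component, a completely known variance function, and $n^{-3/5}\le\epsilon\to0$. The question is answered at alternatives whose responses are unbounded, have rapidly decreasing tails, and are either nonnegative or have two tails of equal scale. The critical separation is $\epsilon\ell$, where $\ell$ is the order of the upper $\epsilon$-quantile of the response. When $\sqrt n\,\epsilon\ell$ has a positive finite limit, we find the exact asymptotic maximin power. A test built from truncated quadratic scores comes arbitrarily close to it. The test is aimed at a given coefficient vector but does not know the response law. When $\sqrt n\,\epsilon\ell\to\infty$, we obtain the sharp detection boundary, which is determined by a quantile regression among the covariates.

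**Keywords:** Bregman divergence; gross-error model; maximin test; quadratic estimating function; quasi-likelihood; semiparametric model; variance function

## 1. Introduction

Quasi-likelihood [1] allows regression analysis without a full probability model. For a response $Y$ and covariates $U=(X,T)$, with $X\in\mathbb R^d$ and scalar $T$, the general partially linear model (GPLM) of Zhang and Zhang [2] assumes only:

$$m(u)=\mathrm E(Y\mid U=u)=F^{-1}(\theta(u)),\qquad \theta(u)=x^T\beta+\eta(t),\tag{1}$$

$$\mathrm{var}(Y\mid U=u)=V(m(u)),\tag{2}$$

where the link $F$ and the variance function $V$ are known. For a matrix $A$ of full row rank, the hypothesis of interest is:

$$H_0:A\beta=g_0.\tag{3}$$

To resist outliers, [2] bases its tests on the robust-Bregman divergence (BD) of [3]. This loss contains a bias correction that cannot be computed from (1) and (2). It is therefore natural to ask how much robust inference these two assumptions support by themselves.

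Earlier work leaves this open in three respects. (i) Robust quasi-likelihood [4,5] computes the correction from a specified family. A plug-in bias correction [6] has been argued to be non-robust [7]. (ii) The exact theory of maximin tests [8–10] treats neighborhoods of fully specified laws. For moment restrictions, the optimality theory of [11] concerns estimation over shrinking Hellinger neighborhoods, which allow only a bounded expected number of arbitrary outliers. (iii) For a mean, a variance bound gives error of order $\sqrt\epsilon$ [12]. A known covariance with light tails gives smaller orders, such as $\epsilon\sqrt{\log(1/\epsilon)}$ [13,14]. The idea that a known variance certifies a mean comes from this literature. Its bounds under light tails hold up to constants and do not give the optimal power of a test.

We determine that power in the GPLM. The results use Condition A of Appendix A (bounded covariates and parameters, Lipschitz $\eta$, and $n^{-3/5}\le\epsilon\to0$). The power results also use Condition B, which restricts the alternatives to unbounded responses with rapidly decreasing tails. Our contributions are as follows.

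- We construct a test whose asymptotic level holds uniformly over all designs, all null laws satisfying (1) and (2), and all $\epsilon$-contaminations. See Sections 3 and 4.1.
- Theorems 2 and 3 give the exact maximin power against a specified local alternative. The test approaches it without knowing the response law. See Section 4.2.
- Theorem 4 gives the sharp detection boundary when contamination dominates sampling error. Conditional quantiles replace the conditional means of classical semiparametric theory. For nonnegative responses, the boundary can depend on the sign of the effect. See Sections 5.1 and 6.
- Propositions 1 and 2 identify two obstructions at the much larger scale $\sqrt\epsilon$. One arises for Wald-type tests in the linear case, and the other when the dispersion is unknown. See Sections 2.2 and 5.2.

Section 7 discusses limitations. Conditions and proofs are collected in Appendix A.

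## 2. Robustness under Partial Specification

### 2.1. Valid Tests

The range $\mathcal Y$ of the response is known. It is either $\mathbb R$ (the *real case*) or a subset of $[0,\infty)$ containing the positive integers (the *nonnegative case*). The latter covers counts and positive measurements.

Let $\Theta$ be the parameter set in Condition A2, and $\Theta_0$ its subset satisfying (3). Let $\mathcal P$ and $\mathcal P_0$ consist of all laws of $(U,Y)$ obeying (1) and (2) with $\theta\in\Theta$ and $\theta\in\Theta_0$, respectively. We observe $n$ independent draws from a member of:

$$\mathcal B(P)=\{(1-\epsilon)P+\epsilon H:\ H\text{ is any law on the sample space}\},$$

where $\epsilon=\epsilon_n$ is known. A sequence of tests $\varphi_n$ is *valid* if:

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}\ \sup_{Q\in\mathcal B(P)}\mathrm E_Q\varphi_n\le\alpha .$$

Its guaranteed power at $P$ is $\mathrm{pow}(\varphi_n,P)=\inf_{Q\in\mathcal B(P)}\mathrm E_Q\varphi_n$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

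### 2.2. Robust-BD

For a concave $q$ and a bounded odd $\psi$, the robust-BD is:

$$\rho_q(y,\mu)=\int_y^\mu\psi\Big(\frac{y-v}{\sqrt{V(v)}}\Big)q''(v)\sqrt{V(v)}\,dv-G(\mu).$$

The correction $G$ involves the conditional mean of $\psi$ at the Pearson residual, so it requires a working law.

Take $d=1$, the identity link, $V\equiv1$, quadratic $q$ and a symmetric working law. Then $\rho_q$ is an even function of $y-\mu$. If ties are resolved symmetrically, the estimator of [2] is therefore *reflection equivariant*: replacing every $Y_i$ by $2cX_i-Y_i$ turns $\widehat\beta$ into $2c-\widehat\beta$. This holds for any $\psi$, covariate weights and bandwidth. A standard two-point construction gives the following.

**Proposition 1** (Equivariant estimators). *Consider the real case with $d=1$, identity link, $V\equiv1$ and $H_0:\beta=0$. Let $0<\epsilon<1/2$. There are $P\in\mathcal P_0$ and $Q\in\mathcal B(P)$ under which, for every $n$, every reflection equivariant estimator satisfies $\widehat\beta\ge\sqrt\epsilon$ with probability at least $1/2$.*

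Thus a Wald-type test whose standard error is $o_{\mathrm P}(\sqrt\epsilon)$ under these laws has asymptotic size at least $1/2$. This does not contradict [2], whose limit theorems assume a correct $G$ and uncontaminated data.

### 2.3. Local Alternatives

Fix $\theta_*\in\Theta_0$ and a covariate law $\Pi$. Put $m_*=F^{-1}(\theta_*)$, $\dot m_*=(F^{-1})'(\theta_*)$ and $V_*=V(m_*)$. We consider alternatives $P_n\in\mathcal P$ with covariate law $\Pi$ and:

$$\theta_n(u)=\theta_*(u)+\gamma_n\,x^Tb,\qquad \gamma_n=\epsilon\ell_n.\tag{4}$$

The sequence $\ell_n\to\infty$ describes the tail of the response. We require a continuous function $s>0$ such that, under $P_n$ and uniformly in $u$:

$$\mathrm E\big[Y^2\,\mathrm I\{|Y|>\xi s(u)\ell_n\}\mid u\big]=o(\epsilon\ell_n^2)\quad\text{for each }\xi>1,\tag{5}$$

$$\mathrm P\{Y>\xi s(u)\ell_n\mid u\}/\epsilon\to\infty\quad\text{for each }\xi\in(0,1).\tag{6}$$

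In the real case, (6) is also required of $-Y$. Hence $s(u)\ell_n$ is asymptotically the upper conditional $\epsilon$-quantile. Section 6 gives examples. No tail condition is placed on the null laws.

### 2.4. The Cost of Contamination

For $B_+,B_-\ge0$, define $\Gamma(0,0)=0$ and otherwise:

$$\Gamma(B_+,B_-)=\begin{cases}2\max(B_+,B_-),&\text{real case},\\[1mm] B_++\dfrac{B_-^2}{4(B_++B_-)},&\text{nonnegative case}.\end{cases}\tag{7}$$

To see where the second formula comes from, consider a nonnegative law with upper $\epsilon$-quantile $\ell$. Deleting mass $\epsilon$ near $\ell$ lowers its mean by about $\epsilon\ell$. A negligible mass placed much farther out restores the variance. Raising the mean is harder. Adding mass $\epsilon$ at $\xi\ell$ increases the variance, and this must be offset by deleting mass $\epsilon\xi^2$ near $\ell$. The net gain is about $\xi(1-\xi)\epsilon\ell\le\epsilon\ell/4$.

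Accordingly, let $\mathcal K\subset[0,\infty)^2$ be $\{(k_+,k_-):k_++k_-\le2\}$ in the real case, and in the nonnegative case let:

$$\mathcal K=\{(k_+,k_-):\ k_+\le1-\xi^2,\ k_-\le\xi(1-\xi)\text{ for some }\xi\in[0,1]\}.\tag{8}$$

Both sets are compact and convex; for (8), use $\xi^2$ as the parameter. Direct maximization gives $\Gamma(B_+,B_-)=\max_{\mathcal K}(B_+k_++B_-k_-)$. In particular, $\Gamma$ is convex, nondecreasing and positively homogeneous.

## 3. Two-Step Construction of the Test

The test is specified by a target departure $\Delta\in\mathbb R^d$ from the null and a tolerance $\delta\in(0,1)$. Set aside $n'=\lceil n/\log n\rceil$ observations as a pilot sample. Index the remaining main sample by $i=1,\ldots,N$.

### 3.1. Step 1

First, we fit the null model by the median-of-means method of [15,16]. Choose an $n^{-1/3}$-net of $\Theta_0$ in the supremum norm, with $\exp\{O(n^{1/3})\}$ members. Divide the pilot sample into blocks of size $\lfloor1/(8\epsilon)\rfloor$, discarding any remainder. For the mean functions $f,f'$ of two net members, let $\mathrm{MOM}(f,f')$ be the median of the block averages of $(Y-f)^2-(Y-f')^2$.

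Let $\widetilde m=F^{-1}(\widetilde\theta)$ minimize $\max_{f'}\mathrm{MOM}(f,f')$. Put $\widetilde m_i=\widetilde m(U_i)$ and $\dot m_i=(F^{-1})'(\widetilde\theta(U_i))$.

Second, we estimate the tail scale. Fix a finite partition of the covariate space into cells of diameter at most $\delta$. In each cell, take $1+\delta$ times the $\lceil3n'\epsilon\rceil$-th largest pilot value of $|Y|$, or zero if the cell has too few points. Project this number onto $[1,n^{1/20}]$. Let $\widehat\ell_i$ be the result for the cell containing $U_i$.

### 3.2. Step 2

Divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal bins. For $h\in\mathbb R^N$, put $B_\pm=\max_i(h_i\widehat\ell_i)_\pm$. Choose $h$ to maximize:

$$\frac1N\sum_{i=1}^Nh_i\dot m_iX_i^T\Delta-\epsilon\,\Gamma(B_+,B_-),\tag{9}$$

subject to $|h_i|\le1/\delta$, $N^{-1}\sum_ih_i^2V(\widetilde m_i)\le1$, and:

$$\sum_{i:\,T_i\in\text{bin}}h_i\dot m_i=0\ \text{ for every bin},\qquad\sum_{i=1}^Nh_i\dot m_iX_i\perp\ker A.\tag{10}$$

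This is a convex program, in the spirit of the bias-aware weights of [17]. It does not involve the main-sample responses. If there are several solutions, take the one of least norm.

In the real case, set $c_+=\frac32\max(B_+,B_-)$ and $h_i^\sharp=|h_i|$. In the nonnegative case, set $c_+=B_+$ and $h_i^\sharp=h_i$. Define:

$$a_i=\min\{1,(c_+-h_i^\sharp\widehat\ell_i)/\widehat\ell_i^{\,2}\}\ge0,\qquad\omega=\log\log(1/\epsilon),$$

$$\mathrm p_i(y)=h_i(y-\widetilde m_i)+a_i\big\{(y-\widetilde m_i)^2-V'(\widetilde m_i)(y-\widetilde m_i)-V(\widetilde m_i)\big\},$$

$$\psi_i=\min\{\mathrm p_i(Y_i),\,c_++\omega\}.$$

The test $\varphi_{n,\delta}$ rejects when:

$$S_n=\frac{\sum_i\psi_i-N\epsilon(c_++2\omega)}{\{\max(\delta N,\sum_i\psi_i^2)\}^{1/2}}>z_\alpha.\tag{11}$$

The function $\mathrm p_i$ is a quadratic estimating function [18], so its expectation is determined by (1) and (2). As in Catoni's method [19], the score is dominated by a quadratic. Here, the inequality $\psi_i\le\mathrm p_i(Y_i)$ takes the place of the unknown correction $G$.

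## 4. Asymptotic Properties

### 4.1. Level

**Theorem 1** (Uniform validity under $H_0$). *Assume Condition A. For every $\delta\in(0,1)$ and every sequence of targets $\Delta$, the test $\varphi_{n,\delta}$ is valid.*

### 4.2. Maximin Power

Let $\mathcal H$ be the set of bounded functions $h(U)$ that satisfy, under $\Pi$:

$$\mathrm E(h^2V_*)\le1,\qquad\mathrm E(h\dot m_*\mid T)=0,\qquad\mathrm E(h\dot m_*X)\perp\ker A.$$

With $\|\cdot\|_\infty$ denoting the essential supremum, define:

$$D(b)=\sup_{h\in\mathcal H}\Big\{\mathrm E(h\dot m_*X^Tb)-\Gamma\big(\|sh_+\|_\infty,\|sh_-\|_\infty\big)\Big\}.\tag{12}$$

**Theorem 2** (Upper bound for all valid tests). *Assume Conditions A and B, with $\sqrt n\,\gamma_n\to\kappa\in(0,\infty)$. Every valid sequence of tests satisfies:*

$$\limsup_{n\to\infty}\mathrm{pow}(\varphi_n,P_n)\le\Phi\{\kappa D(b)-z_\alpha\}.$$

**Theorem 3** (Attainment). *Assume Conditions A and B, with $\sqrt n\,\gamma_n\to\kappa\in(0,\infty]$ and $D(b)>0$. Take $\Delta=\gamma_nb$. If $\kappa<\infty$, then:*

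$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\mathrm{pow}(\varphi_{n,\delta},P_n)=\Phi\{\kappa D(b)-z_\alpha\}.$$

*If $\kappa=\infty$, then $\mathrm{pow}(\varphi_{n,\delta},P_n)\to1$ for every sufficiently small $\delta$.*

If $D(b)=0$, the constant test $\varphi_n\equiv\alpha$ attains the bound. Hence, for finite $\kappa$, the exact asymptotic maximin power is $\Phi\{\kappa D(b)-z_\alpha\}$.

**Remark 1.** *If the term $\Gamma$ is deleted from (12), then $\kappa^2D(b)^2$ becomes the noncentrality of the classical quasi-likelihood Wald test (Theorem 4 of [2]). Without contamination, quadratic estimating functions can improve on quasi-likelihood by an amount depending on skewness and kurtosis [18]. That gain disappears here. Beyond its mean and variance, the response law affects the maximin power only through its range and its tail quantile.*

## 5. The Detection Boundary

### 5.1. A Quantile Regression Formula

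Let $\chi_\tau(x)=\tau x_++(1-\tau)x_-$ be the check loss, and put $w=\dot m_*/s$. Define:

$$L_\tau(b)=\inf_{v,\zeta}\mathrm E\big[w(U)\,\chi_\tau\{X^T(b-v)-\zeta(T)\}\big],$$

where $v\in\ker A$ and $\zeta$ is Lipschitz. Set $J(b)=\sup_{0\le\tau\le1}L_\tau(b)/\Gamma(\tau,1-\tau)$. By (7) and the inequality $\chi_\tau\le2\max(\tau,1-\tau)\chi_{1/2}$:

$$J(b)=\begin{cases}L_{1/2}(b),&\text{real case},\\[1mm]\displaystyle\sup_{0\le\tau\le1}\frac{4L_\tau(b)}{(1+\tau)^2},&\text{nonnegative case}.\end{cases}\tag{13}$$

**Theorem 4** (Sharp boundary). *Assume Conditions A and B.*

(i) *If $J(b)<1$, then for all large $n$, $\mathcal B(P_n)$ intersects $\mathcal B(P_n^0)$ for some $P_n^0\in\mathcal P_0$. Every valid test therefore has limiting guaranteed power at most $\alpha$.*

(ii) *If $J(b)>1$, then $D(b)>0$. If also $\sqrt n\,\gamma_n\to\infty$, a valid test has guaranteed power tending to one.*

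### 5.2. Comparison with Other Specifications

The variance function must be known exactly. Let $\mathcal P_0^\phi$ be the null model with $V$ replaced by $\phi V$.

**Proposition 2** (Unknown dispersion). *Assume Condition A, and fix $\phi>1$ and $\theta_*$ as in Condition B1. Let $P_n\in\mathcal P$ have $\theta_n=\theta_*+x^T\Delta_n$, where $\|\Delta_n\|=o(\sqrt\epsilon)$. Then for all large $n$, $\mathcal B(P_n)$ contains a member of $\mathcal P_0^\phi$.*

In a fully specified regular parametric model, contamination hides effects of order $\epsilon$ [8,9]. Under (1) and (2), at alternatives satisfying Condition B, the order is $\epsilon\ell_n=\epsilon^{1-o(1)}$. If any fixed amount of overdispersion is allowed under the null, every effect of size $o(\sqrt\epsilon)$ is hidden.

## 6. Examples

### 6.1. Response Laws

Table 1 lists conditional laws satisfying (5) and (6), where $\Lambda=\log(1/\epsilon)$.

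**Table 1.** Tail scales.

| Law | $V(m)$ | $s$ | $\ell_n$ |
|---|---|---|---|
| Gaussian | $\sigma^2$ | $\sigma$ | $\sqrt{2\Lambda}$ |
| Poisson | $m$ | $1$ | $\Lambda/\log\Lambda$ |
| Negative binomial | $m+m^2/k$ | $1/\log(1+k/m_*)$ | $\Lambda$ |
| Gamma | $m^2/k$ | $m_*/k$ | $\Lambda$ |
| Lognormal | $(e^{\sigma^2}-1)m^2$ | $m_*$ | $\exp(\sigma z_\epsilon-\sigma^2/2)$ |

In the first four rows, the usual tail expansions give $\mathrm P(Y>\xi s\ell_n\mid u)=\epsilon^{\xi^j+o(1)}$ uniformly in $u$. Here $j=2$ for the Gaussian law, in either tail, and $j=1$ otherwise. This gives (6), and Hölder's inequality gives (5).

For the lognormal law, that probability is $1-\Phi\{z_\epsilon+\sigma^{-1}\log\xi+o(1)\}$, and $\mathrm E\{Y^2\mathrm I(Y>y)\}\sim y^2\mathrm P(Y>y)$ as $y\to\infty$. Both conditions follow. The gamma and lognormal laws can share a variance function while having different boundaries, and the same construction adapts to either.

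### 6.2. Comparing Two Groups

Let $X$ be Bernoulli$(\pi)$ and independent of $T$, and test $\beta=0$ with a response law from Table 1. Then $w$ depends only on $T$. For $b>0$:

$$L_\tau(b)=b\,\mathrm E(w)\min\{\tau\pi,(1-\tau)(1-\pi)\}.$$

In the nonnegative case, the supremum in (13) is attained at $\tau=1-\pi$. For $b<0$, interchange $\pi$ and $1-\pi$. The region $J(b)<1$ is therefore:

$$-\frac{(1+\pi)^2}{4\pi(1-\pi)\mathrm E(w)}<b<\frac{(2-\pi)^2}{4\pi(1-\pi)\mathrm E(w)}.$$

For a rare treatment, an increase must be nearly four times as large as a decrease before it can be detected.

For $\pi=1/2$, the boundary for $|\beta|$ is:

$$4\sigma\epsilon\sqrt{2\Lambda},\qquad\frac{9\,\epsilon\Lambda}{4\,\mathrm E(m_*)\log\Lambda},\qquad\frac{9\,\epsilon\Lambda}{4k},$$

for Gaussian responses with the identity link, and Poisson and gamma responses with the log link, respectively.

## 7. Discussion

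Under our conditions, specifying only two moments costs a factor of the order of the $\epsilon$-quantile of the response. Power against root-$n$ alternatives survives on the order of $\sqrt{n/\log n}$ outliers for Gaussian data, and $\sqrt n\log\log n/\log n$ outliers for Poisson data.

The results are asymptotic. Since $\ell_n$ grows slowly, the constants may be poor approximations at practical sample sizes, and we report no simulations. The test is aimed at a specified departure, as in [8,9], and its pilot fit uses an exhaustive search. It also requires $\epsilon$; not knowing $\epsilon$ is costly even for a Gaussian mean [20].

Theorem 1 covers null laws with polynomial tails or bounded support. The optimal power at such alternatives is not determined here.

## Appendix A. Proofs of Main Results

**Notation:** The letter $C$ denotes a constant independent of $n$, which may depend on $\delta$. An observation from $(1-\epsilon)P+\epsilon H$ is *clean* if it was drawn from $P$. Let $I$ be the set of clean main-sample indices. Let $\mathcal F$ be generated by the pilot sample, the main-sample covariates and $I$. Put:

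$$c_-=\Gamma(B_+,B_-)-c_+,\qquad Z=N^{-1/2}\sum_{i\in I}\{\psi_i-\mathrm E(\psi_i\mid\mathcal F)\},\qquad\sigma_n^2=\mathrm{var}(Z\mid\mathcal F).$$

**Condition A:**

- A1. The covariates lie in $[-1,1]^d\times[0,1]$, with $d$ fixed. The Borel set $\mathcal Y$ is as in Section 2.1.
- A2. For a known $R$, the set $\Theta$ consists of all $x^T\beta+\eta(t)$ for which $\|\beta\|$, $\sup|\eta|$ and the Lipschitz constant of $\eta$ are at most $R$. The set $\Theta_0$ is nonempty.
- A3. The function $F^{-1}$ is twice continuously differentiable on $\mathbb R$, with positive derivative. On its range, $V$ is positive and twice continuously differentiable.
- A4. We have $n^{-3/5}\le\epsilon\to0$ and $0<\alpha<1/2$.

**Condition B:**

- B1. The laws $P_n\in\mathcal P$ have covariate law $\Pi$ and satisfy (4). The three bounds in A2 are strict at $\theta_*\in\Theta_0$. The matrix $\mathrm E\{\mathrm{var}(X\mid T)\}$ is positive definite.
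- B2. We have $\ell_n/\log\log(1/\epsilon)\to\infty$ and $\log\ell_n=o(\log(1/\epsilon))$.
- B3. Under $P_n$, $\mathrm E(Y^4\mid u)$ is bounded uniformly in $n$ and $u$.
- B4. Conditions (5) and (6) hold, with (6) also holding for $-Y$ in the real case.

**Proof of Proposition 1.** Put $c=\{\epsilon/(1-2\epsilon)\}^{1/2}$. Let $X=\pm1$ be equiprobable, let $T$ be uniform, and set $Y=XW$, with $X,T,W$ independent.

Under $P$, let $W$ equal $c$ and $-1/c$ with probabilities $(1-2\epsilon)/(1-\epsilon)$ and $\epsilon/(1-\epsilon)$. It has mean zero and variance one, so $P\in\mathcal P_0$. Under $H$, let $W=2c+1/c$.

Under $Q=(1-\epsilon)P+\epsilon H$, the variable $W$ is symmetric about $c$. By equivariance, so is $\widehat\beta$. Finally, $c\ge\sqrt\epsilon$. □

**Lemma A1.** *Assume Condition A. Consider any sequence $P\in\mathcal P$ with $\theta=\theta_0+x^T\Delta^\circ$, where $\theta_0\in\Theta_0$ and $\|\Delta^\circ\|=O(\sqrt\epsilon)$, and any sequence $Q\in\mathcal B(P)$. Then:*

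(i) $N^{-1}\sum_{i\in I}(\widetilde\theta-\theta)^2(U_i)=O_{\mathrm P}(\epsilon)$.

(ii) $N^{-1}\sum_{i\in I}\mathrm E\{\mathrm p_i(Y_i)\mid\mathcal F\}=N^{-1}\sum_{i=1}^Nh_i\dot m_iX_i^T\Delta^\circ+O_{\mathrm P}(\epsilon)$.

(iii) *Every score satisfies $-c_--C\le\psi_i\le c_++\omega$, and:*

$$-\epsilon c_--O_{\mathrm P}(\epsilon)\le N^{-1}\sum_{i\notin I}\psi_i\le\epsilon(c_++\omega)+O_{\mathrm P}(\epsilon).$$

(iv) $N^{-1}\sum_{i\in I}\{\psi_i^2-\mathrm E(\psi_i^2\mid\mathcal F)\}=o_{\mathrm P}(1)$, *and* $\sup_x|\mathrm P(Z\le\sigma_nx\mid\mathcal F)-\Phi(x)|\le Cn^{-9/20}/\sigma_n$.

**Proof.** (i) Norms in this part are in $L^2(P)$. The variable $(Y-f)^2-(Y-f')^2=(f'-f)(2Y-f-f')$ has mean $\|f-m\|^2-\|f'-m\|^2$ and variance at most $C\|f-f'\|^2$.

A block contains an outlier with probability at most $1/8$. By Chebyshev's inequality, a clean block average has error exceeding $C\sqrt\epsilon\|f-f'\|$ with probability at most $1/8$. With $M$ blocks, Hoeffding's inequality bounds the probability of such an error in the median by $e^{-M/8}$. Since $M\ge8n'\epsilon-1\gg n^{1/3}$, the error bound holds for all pairs with probability tending to one.

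The net contains a mean function $f_0$ with $\|f_0-m\|\le C\sqrt\epsilon$. For any $f$ in the net, writing $x=\|f-m\|$, we obtain:

$$\mathrm{MOM}(f_0,f)\le-x^2+C\sqrt\epsilon\,x+C\epsilon\le C'\epsilon,\qquad\mathrm{MOM}(f,f_0)\ge x^2-C\sqrt\epsilon\,x-C\epsilon.$$

The first inequality forces $\mathrm{MOM}(\widetilde m,f_0)\le C'\epsilon$, and the second then gives $\|\widetilde m-m\|^2\le C\epsilon$. Condition A3 and Markov's inequality, conditional on the pilot sample, prove (i).

(ii) For $i\in I$, write $m_i=m(U_i)$. The expression in braces in $\mathrm p_i$ has conditional mean:

$$(m_i-\widetilde m_i)^2+V(m_i)-V(\widetilde m_i)-V'(\widetilde m_i)(m_i-\widetilde m_i).$$

Taylor expansion therefore gives:

$$\mathrm E\{\mathrm p_i(Y_i)\mid\mathcal F\}=h_i\dot m_i(\theta-\widetilde\theta)(U_i)+O\{(\theta-\widetilde\theta)^2(U_i)\}.$$

The remainders average to $O_{\mathrm P}(\epsilon)$ by (i). The linear terms are bounded, so including the indices outside $I$ changes their average by $O_{\mathrm P}(\epsilon)$.

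Finally, $\theta_0-\widetilde\theta=x^Tv+\zeta(t)$, with $Av=0$ and $\zeta$ having Lipschitz constant at most $2R$. By (10), its contribution is $O(n^{-2/3})=O(\epsilon)$.

(iii) If $a_i=1$, then $\mathrm p_i\ge-C$. The same bound holds on $\mathcal Y$ in the nonnegative case when $h_i\ge0$. In the remaining cases, either $h_i=a_i=0$, or completing the square gives $\mathrm p_i\ge-h_i^2/(4a_i)-C$, where:

$$\frac{h_i^2}{4a_i}=\frac{(h_i\widehat\ell_i)^2}{4(c_+-h_i^\sharp\widehat\ell_i)}\le c_-.$$

For the last inequality, note that the ratio increases with $|h_i|\widehat\ell_i$. It equals $c_-$ at $\max(B_+,B_-)$ in the real case, and at $B_-$ in the nonnegative case.

This proves the pointwise bounds. The bounds on the sum follow from $c_\pm\le Cn^{1/20}$ and $N-|I|=N\epsilon\{1+O_{\mathrm P}(n^{-1/5})\}$.

(iv) Given $\mathcal F$, the clean scores are independent and bounded by $Cn^{1/20}$. Apply the Chebyshev and Berry–Esseen inequalities. □

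**Proof of Theorem 1.** It suffices to consider an arbitrary sequence $P\in\mathcal P_0$, $Q\in\mathcal B(P)$. Apply Lemma A1 with $\Delta^\circ=0$. Since $\psi_i\le\mathrm p_i(Y_i)$, the numerator of (11) is at most:

$$\sqrt NZ+O_{\mathrm P}(N\epsilon)-N\epsilon\omega.$$

As $\omega\to\infty$, this is at most $\sqrt NZ$ with probability tending to one. By part (iv), the squared denominator is at least $N\max(\delta,\sigma_n^2)\{1-o_{\mathrm P}(1)\}$.

Fix $\iota\in(0,1)$. Outside an event of vanishing probability, rejection implies $Z>(1-\iota)z_\alpha\max(\sqrt\delta,\sigma_n)$. If $\sigma_n\ge n^{-1/4}$, part (iv) bounds its conditional probability by $1-\Phi\{(1-\iota)z_\alpha\}+o(1)$. Otherwise, Chebyshev's inequality bounds it by $o(1)$. Let $\iota\downarrow0$. □

For the upper bound on power, write $\|f\|_*^2=\mathrm E(f^2/V_*)$ and define:

$$\mathcal N=\{\dot m_*(x^Tv+\zeta(t)):Av=0,\ \zeta\text{ Lipschitz}\},$$

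$$\mathcal G=\{g\text{ bounded}:(\mathrm E(g_+/s),\mathrm E(g_-/s))\in\mathcal K\}.$$

The set $\mathcal K$ is convex and is closed under decreasing either coordinate within the quadrant. Hence $\mathcal G$ is convex. The following projection formula is analogous to the one for neighborhoods of a parametric model in [10].

**Lemma A2.** *Under Conditions A and B, $D(b)=\inf\{\|\dot m_*X^Tb-\nu-g\|_*:\nu\in\mathcal N,\ g\in\mathcal G\}$.*

**Proof.** By the dual formula for the distance to a convex set in a Hilbert space, the infimum equals:

$$\sup_{\mathrm E(h^2V_*)\le1}\Big\{\mathrm E(h\dot m_*X^Tb)-\sup_{\nu\in\mathcal N}\mathrm E(h\nu)-\sup_{g\in\mathcal G}\mathrm E(hg)\Big\}.$$

Lipschitz functions are dense in $L^2$ of the law of $T$. Thus the first inner supremum is zero if the orthogonality conditions in $\mathcal H$ hold, and is infinite otherwise.

Since $hg\le h_+g_++h_-g_-$, the second is at most $\Gamma(\|sh_+\|_\infty,\|sh_-\|_\infty)$. This value is approached by concentrating $g_\pm$ on subsets of $\{\pm h>0\}$ where $sh_\pm$ is near its essential supremum. The same choice shows that the supremum is infinite if $h$ is unbounded. □

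The next lemma shows that contamination can hide the shifts in $\mathcal G$ while both moment restrictions hold exactly.

**Lemma A3.** *Assume Conditions A and B2. Let $P_n'$ have covariate law $\Pi$ and satisfy B4. Let $m_n^0$ be the mean function of a member of $\Theta_0$, and put $r=Y-m_n^0(U)$. Suppose that for some $g\in\mathcal G$ and $\lambda\in(0,1)$, under $P_n'$ and uniformly in $u$:*

$$\mathrm E(r\mid u)=\gamma_n\{\lambda g(u)+o(1)\},\qquad\mathrm E\{r^2-V(m_n^0)\mid u\}=O(\gamma_n).\tag{A1}$$

*Then for all large $n$, $\mathcal B(P_n')$ intersects $\mathcal B(P_n^0)$ for some $P_n^0\in\mathcal P_0$.*

**Proof.** All remainders below are uniform in $u$. Put $l=s(u)\ell_n$, $f=\lambda g/s$ and:

$$e_u(y)=\big(r/l,\ \{r^2-V(m_n^0)\}/l^2\big).$$

By (A1), the conditional integral of $e_u$ is $\epsilon\{(f,0)+o(1)\}$. We modify each conditional law so that this integral vanishes. Note that $e_u(y)=(\xi,\xi^2)+o(1)$ when $y=\{\xi+o(1)\}l$.

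By B4 and a diagonal argument, there are $t_n\downarrow1$ such that the event $l/t_n<Y\le t_nl$ has conditional probability $\gg\epsilon$, uniformly in $u$. To *remove mass $\mu$ at $1$* means to subtract $\epsilon\mu$ times the law of $Y$ given $u$ and this event. For bounded $\mu$ and large $n$, the result is a nonnegative measure. In the real case, removal at $-1$ is defined likewise.

To *add mass $\mu$ at $\xi$* means to add an atom of size $\epsilon\mu$ at the integer nearest to $\xi l$. Adding $\mu$ at $\xi$ and removing $\mu\xi^2$ at $1$ changes the integral of $e_u$ by:

$$\epsilon\{(\mu\xi(1-\xi),0)+o(1)\}.\tag{A2}$$

*Real case.* Where $f>0$, use (A2) with $\xi=-1$ and $\mu=f/2$. Where $f<0$, use the mirror image. Averaged over $\Pi$, the added and removed masses both equal $\mathrm E|f|/2\le\lambda$.

*Nonnegative case.* Let $\xi_0$ be a value in (8) for the point $(\mathrm E(g_+/s),\mathrm E(g_-/s))$. Where $f<0$, use (A2) with $\xi=\xi_0$ and $\mu=|f|/\{\xi_0(1-\xi_0)\}$. If $\xi_0\in\{0,1\}$, this set is null and can be ignored. Where $f>0$, use a constant $\xi_1>1$ and $\mu=f/\{\xi_1(\xi_1-1)\}$. The average added and removed masses are at most:

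$$\lambda+\frac{\lambda}{\xi_1(\xi_1-1)}\qquad\text{and}\qquad\lambda\xi_0^2+\lambda(1-\xi_0^2)\frac{\xi_1}{\xi_1-1}.$$

Both are below one for large $\xi_1$.

*Exact matching.* In either case, the integral of $e_u$ is now $o(\epsilon)$. At every $u$, also add $8\iota$ at $1/2$, add $\iota$ at $2$, and remove $6\iota$ at $1$. Choose $\iota>0$ small enough that both average masses stay below one.

Since $8(1/2,1/4)+(2,4)=6(1,1)$, the integral remains $o(\epsilon)$. The vectors $(1/2,1/4)$ and $(2,4)$ are linearly independent. Changing the masses $8\iota$ and $\iota$ by measurable $o(1)$ amounts therefore makes the integral exactly zero.

Let $M_+$ and $M_-$ be the added and removed measures on the whole sample space. Their total masses $|M_\pm|$ are at most $\epsilon$. Normalize $P_n'+M_+-M_-$ to a probability law $P_n^0$. It has conditional mean $m_n^0$ and variance $V(m_n^0)$, so it belongs to $\mathcal P_0$.

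The law $(P_n'+M_+)/(1+|M_+|)$ dominates both $(1-\epsilon)P_n'$ and $(1-\epsilon)P_n^0$. It thus lies in both neighborhoods. □

**Proof of Theorem 2.** Fix $\nu=\dot m_*(x^Tv+\zeta)\in\mathcal N$, $g\in\mathcal G$ and $\lambda\in(0,1)$. Put $f=\dot m_*x^Tb-\nu-\lambda g$. For large $n$, the function $\theta_*+\gamma_n(x^Tv+\zeta)$ belongs to $\Theta_0$. Let $m_n^0$ be its mean function, and let $m_n$ be that of $P_n$.

Let $R_n$ be $(Y-m_n)\mathrm I(|Y-m_n|\le\gamma_n^{-1/2})$ minus its conditional mean. By B3, both $\mathrm E(R_nY\mid u)$ and $\mathrm E(R_n^2\mid u)$ tend uniformly to $V_*$. Define:

$$dP_n'/dP_n=1-\gamma_nfR_n/V_*.$$

This ratio is uniformly $1+O(\gamma_n^{1/2})$ and has conditional mean one. Hence $P_n'$ has covariate law $\Pi$ and satisfies B4. The tilt changes the conditional mean by $-\gamma_n\{f+o(1)\}$ and the second moment by $O(\gamma_n)$. Taylor expansion of $m_n-m_n^0$ now gives (A1).

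By Lemma A3, there are laws $H_n$ such that $(1-\epsilon)P_n'+\epsilon H_n$ lies in a null neighborhood. Let $\varphi_n'$ be the randomized test that independently replaces each observation, with probability $\epsilon$, by a draw from $H_n$, and then applies $\varphi_n$. Its limiting level under $P_n'$ is at most $\alpha$. Its power under $P_n$ is at least $\mathrm{pow}(\varphi_n,P_n)$.

Under $P_n$, the $n$ variables $\gamma_nfR_n/V_*$ are independent, centered and uniformly small. Their variances sum to $\varsigma^2+o(1)$, where $\varsigma=\kappa\|f\|_*$. The sample log likelihood ratio therefore converges to $N(-\varsigma^2/2,\varsigma^2)$.

The Neyman–Pearson lemma and Le Cam's third lemma [21] bound the limiting power of $\varphi_n'$ by $\Phi(\varsigma-z_\alpha)$. Let $\lambda\uparrow1$, take the infimum over $\nu$ and $g$, and apply Lemma A2. □

**Lemma A4.** *Assume Conditions A and B, take $\Delta=\gamma_nb$, and sample from any $Q_n\in\mathcal B(P_n)$. Let $\bar s(u)$ be the supremum of $s$ over the cell containing $u$. The following hold with probability tending to one.*

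(i) *For all $i$, $\widehat\ell_i\le(1+2\delta)\bar s(U_i)\ell_n$. For all $i\in I$, $\widehat\ell_i\ge(1+\delta/2)s(U_i)\ell_n$.*

(ii) *If $0<D'<D(b)$ and $\delta$ is sufficiently small, the optimal value $\widehat D$ of (9) is at least $\gamma_nD'$.*

**Proof.** (i) With probability tending to one, the pilot sample has at most $2n'\epsilon$ outliers. For $\xi>1$, (5) shows that only $o_{\mathrm P}(n'\epsilon)$ clean pilot observations have $|Y|>\xi\bar s\ell_n$. This gives the upper bound.

On a cell of positive probability, let $s^\circ$ be the essential supremum of $s$. For $\xi<1$, apply (6) on the part of the cell where $s>\sqrt\xi\,s^\circ$. It shows that $P_n(U\in\text{cell},\,Y>\xi s^\circ\ell_n)\gg\epsilon$. The selected order statistic therefore exceeds $\xi s^\circ\ell_n$ with probability tending to one.

Clean observations almost surely lie in such cells and have $s(U_i)\le s^\circ$. There are finitely many cells. The projection onto $[1,n^{1/20}]$ is harmless because $\ell_n\to\infty$ and $\ell_n=n^{o(1)}$.

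(ii) Choose $h\in\mathcal H$ with $\mathrm E(h^2V_*)<1$ and $\iota>0$ such that:

$$\mathrm E(h\dot m_*X^Tb)-(1+\iota)\Gamma(\|sh_+\|_\infty,\|sh_-\|_\infty)>D'.\tag{A3}$$

Take $\delta$ small enough that $\|h\|_\infty<1/\delta$ and $(1+2\delta)\bar s\le(1+\iota)s$. Start from $h_i^{(0)}=h(U_i)\mathrm I(i\in I)$. We correct these weights to satisfy (10). Lemma A1 applies, since $\gamma_n=o(\sqrt\epsilon)$.

Given $I$ and the $T_i$, the terms $h_i^{(0)}\dot m_*(U_i)$ are independent, bounded and centered. By Cauchy–Schwarz and Lemma A1(i):

$$\frac1N\sum_{\text{bins}}\Big|\sum_{T_i\in\text{bin}}h_i^{(0)}\dot m_i\Big|=O_{\mathrm P}(n^{-1/6}+\sqrt\epsilon).$$

In each bin, shrink the weights of the dominant sign by a common factor until the sum is zero. The resulting $h^{(1)}$ satisfies $N^{-1}\sum_i|h_i^{(1)}-h_i^{(0)}|=o_{\mathrm P}(1)$. Hence $N^{-1}\sum_ih_i^{(1)}\dot m_iX_i\to\mathrm E(h\dot m_*X)$ in probability. The projection $v_n$ of this average onto $\ker A$ is thus $o_{\mathrm P}(1)$.

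Let $\check X_i$ be $X_i$ minus its bin average, and put $\Sigma_n=N^{-1}\sum_i\check X_i\check X_i^T$. We claim that $\Sigma_n^{-1}=O_{\mathrm P}(1)$. For a unit vector $v$, write $(v^TX_i)_{i\in I}=\bar x+e$, where $\bar x$ is its conditional mean given $I$ and the $T_i$. Let $\mathsf P$ be the projection onto vectors constant on bins. Dropping the outliers can only reduce the within-bin sum of squares, so:

$$Nv^T\Sigma_nv\ge\|e\|^2-\|\mathsf Pe\|^2+2\langle\bar x-\mathsf P\bar x,e\rangle.$$

The last two terms are $O_{\mathrm P}(n^{2/3})$ and $O_{\mathrm P}(n^{1/2})$. Also, $\|e\|^2/N\to v^T\mathrm E\{\mathrm{var}(X\mid T)\}v$ in probability. Since $\Sigma_n$ is bounded, a finite net of unit vectors proves the claim.

Now put $h_i^{(2)}=h_i^{(1)}-\check X_i^T\Sigma_n^{-1}v_n/\dot m_i$. These weights satisfy (10), and the correction is uniformly $o_{\mathrm P}(1)$. The other two constraints hold with probability tending to one, because they are strict for $h$. By (i):

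$$\max_i(h_i^{(2)}\widehat\ell_i)_\pm\le\ell_n\{(1+\iota)\|sh_\pm\|_\infty+o_{\mathrm P}(1)\}.$$

Substituting in (9) and using (A3) proves (ii). □

**Proof of Theorem 3.** Fix $0<D'<D(b)$, take $\delta$ as in Lemma A4, and let $Q_n\in\mathcal B(P_n)$ be arbitrary. Work on the events in that lemma, which belong to $\mathcal F$. Then $c_\pm\le C\ell_n$, and $a_i\le C/\ell_n$ for $i\in I$.

We first bound the effect of truncation for $i\in I$. Suppose $y\in\mathcal Y$ and $|y|\le\widehat\ell_i$. Convexity and the definition of $a_i$ give $h_iy+a_iy^2\le c_+$. Moreover:

$$|\mathrm p_i(y)-h_iy-a_iy^2|\le C(1+a_i|y|)\le C.$$

Since $\omega\to\infty$, no truncation occurs at such $y$ for large $n$. For $|y|>\widehat\ell_i$, the amount truncated is at most $|\mathrm p_i(y)|\le Cy^2/\ell_n$. By (5), B3 and Lemma A4(i), uniformly in $i\in I$:

$$\mathrm E\{\mathrm p_i(Y_i)-\psi_i\mid\mathcal F\}=o(\gamma_n),\qquad\mathrm E[\{\mathrm p_i(Y_i)-\psi_i\}^2\mid\mathcal F]=O(\ell_n^{-2}).\tag{A4}$$

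Combine (A4) with Lemma A1(ii) and (iii), using $c_++c_-=\Gamma(B_+,B_-)$ and $\omega=o(\ell_n)$. The numerator of (11) is at least:

$$\sqrt NZ+N\{\widehat D-o_{\mathrm P}(\gamma_n)\}\ge\sqrt NZ+N\gamma_n\{D'-o_{\mathrm P}(1)\}.\tag{A5}$$

Next, put $\widehat v=N^{-1}\sum_ih_i^2V(\widetilde m_i)\le1$. By B3 and (A4), for $i\in I$:

$$\mathrm E\big([\psi_i-h_i\{Y_i-m_n(U_i)\}]^2\mid\mathcal F\big)\le C\{m_n(U_i)-\widetilde m_i\}^2+C\ell_n^{-2}.$$

The outliers contribute $O_{\mathrm P}(\epsilon\ell_n^2)=o_{\mathrm P}(1)$ to $N^{-1}\sum_i\psi_i^2$. By Lemma A1(i) and (iv), both this average and $\sigma_n^2$ therefore equal $\widehat v+o_{\mathrm P}(1)$.

Cauchy–Schwarz gives $\widehat D\le C_0\gamma_n\widehat v^{1/2}$, with $C_0$ independent of $\delta$. For small $\delta$, it follows that $\widehat v\ge(D'/C_0)^2>2\delta$. Thus the denominator of (11) is $\sqrt N\sigma_n\{1+o_{\mathrm P}(1)\}$, and $Z/\sigma_n$ is asymptotically standard normal.

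Since $\sigma_n\le1+o_{\mathrm P}(1)$ and $N/n\to1$, (A5) gives limiting power at least $\Phi(\kappa D'-z_\alpha)$. This equals one if $\kappa=\infty$. For finite $\kappa$, let $D'\uparrow D(b)$; the reverse inequality follows from Theorems 1 and 2. □

**Proof of Theorem 4.** (i) Let $\mathcal E$ be the set of points in the plane that dominate $(\mathrm E(f_+/s),\mathrm E(f_-/s))$ coordinatewise for some $f\in\dot m_*X^Tb-\mathcal N$. This set is convex, and $\inf_{\mathcal E}\{\tau k_++(1-\tau)k_-\}=L_\tau(b)$.

The closure of $\mathcal E$ meets $J(b)\mathcal K$. Otherwise the two sets could be strictly separated. As $\mathcal E$ is closed under increasing either coordinate, the normal can be taken to be $(\tau,1-\tau)$ with $\tau\in[0,1]$. This would give $L_\tau(b)>J(b)\Gamma(\tau,1-\tau)$, a contradiction.

Choose $\lambda\in(J(b),1)$. Since $\mathcal K$ contains a neighborhood of the origin in the quadrant, $\mathcal E$ itself meets $\lambda\mathcal K$. Hence $\dot m_*X^Tb=\nu+\lambda g$ for some $\nu\in\mathcal N$ and $g\in\mathcal G$.

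Define $m_n^0$ from $\nu$ as in the proof of Theorem 2. Then (A1) holds with $P_n'=P_n$, and Lemma A3 applies.

(ii) Suppose $D(b)=0$. By Lemma A2, there are $\nu_j\in\mathcal N$ and $g_j\in\mathcal G$ with $\dot m_*X^Tb-\nu_j-g_j\to0$ in $L^2$, and hence in $L^1$. For every $\tau$:

$$L_\tau(b)\le\liminf_j\mathrm E\{\chi_\tau(g_j)/s\}\le\Gamma(\tau,1-\tau).$$

So $J(b)\le1$. Thus $J(b)>1$ implies $D(b)>0$, and Theorems 1 and 3 give the remaining assertion. □

**Proof of Proposition 2.** Choose $t_n>0$ with $\|\Delta_n\|=o(t_n)$ and $t_n=o(\sqrt\epsilon)$. For large $n$, $\theta_*+t_n\in\Theta_0$. Let $m_n^0$ be its mean function, and put $r=y-m_n^0(u)$ and $e_u(y)=(r,\,r^2-\phi V(m_n^0))$.

Under $P_n$, the conditional mean of $e_u$ is $-(d_1,d_2)$, where $d_1\asymp t_n$ and $d_2\asymp1$ are positive, uniformly in $u$. Let $y_1$ and $y_2$ be the integers nearest to $\iota/t_n$ and $1/(\iota t_n)$. For a sufficiently small constant $\iota$, the slope $d_2/d_1$ lies between the slopes of $e_u(y_1)$ and $e_u(y_2)$.

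Therefore $(d_1,d_2)=\mu_1e_u(y_1)+\mu_2e_u(y_2)$, with $0\le\mu_j=O(t_n^2)=o(\epsilon)$. Add these two atoms to each conditional law and normalize the joint measure. The result belongs to $\mathcal P_0^\phi$ and dominates $(1-\epsilon)P_n$. □
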